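# The Exact Cost of Anytime Validity for Chained Inference under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy a record is reported once, so an analyst who runs several estimation chains must divide the stream among them. We determine what such a division can achieve when each chain is known only to obey a central limit theorem. The best constant in the law of the iterated logarithm is governed by the fraction of the first $T$ records whose position within their chain is of order $T/\log\log T$. Balanced chains are fully efficient when their number is of order $\log\log T$, and have efficiency zero when it is of smaller or larger order. We then prove a conservation law: over all adaptive allocations, the attainable pairs of fixed-time and anytime efficiencies are exactly those with sum at most one. The conflict disappears at a sharp rate of normal approximation, $(\log\log\log n/\log\log n)^{1/2}$. The upper bounds apply to every root-$n$ asymptotically normal estimator. The lower bounds already hold for quantile estimation with a vanishing calibration drift, against every sequentially interactive private mechanism.

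**Keywords:** anytime-valid inference, confidence sequences, local differential privacy, lower bounds, parallel chains, quantile estimation

## 1 Introduction

Latency percentiles, median wages and quantile treatment effects are often estimated from streams of sensitive records. Such a study is commonly monitored while it runs and then reported at a planned sample size. For a Gaussian mean these two uses do not compete. The sample mean has the best standard error at a fixed time, $\sigma/\sqrt T$, and the best error envelope along the whole path, $\sigma\sqrt{2\log\log T/T}$. Under local differential privacy (LDP), however, the analyst cannot store the records and analyze them twice. Each participant answers one question, and the question depends on the computation it is meant to serve.

Cai, Hu and Wu (2026) obtain both kinds of inference for a quantile by spreading the stream over a growing number $\kappa_T$ of private stochastic-gradient chains. Their method builds on the recursion of Liu et al. (2023) and the parallel runs of Zhu et al. (2024). It requires $\kappa_T$ to lie between a power of $\log T$ and a power of $T$, and it rests on an almost sure expansion of that particular recursion. Chaining itself makes sense for any estimator, and for most private estimators only a central limit theorem is known. This raises two questions. How must the stream be divided when nothing more is known? Can one division serve both fixed-time and anytime inference?

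The theory of asymptotic confidence sequences gives sufficient conditions for particular statistics. These include means and martingales (Waudby-Smith et al., 2024; Bibaut et al., 2022), averaged stochastic approximation (Xie et al., 2024), debiased machine learning (Dalal et al., 2024), and time series (Ge and Liu, 2026; Kutta and Shao, 2026). Farrell (1964) and Duchi and Haque (2024) show that an iterated logarithm is unavoidable. Koning and van Meer (2025) show that a test with a fixed horizon can be monitored up to that horizon without loss. To our knowledge, no earlier result identifies the optimal constant for a given division of the stream, or a conflict between the two efficiencies.

Robust merging of independent estimates goes back to the median device of Nemirovsky and Yudin (1983). Minsker (2019) bounds its error through the rate of normal approximation, and Kuchibhotla et al. (2024) use independent replicates for fixed-time intervals. Our estimator belongs to this family. Its selection step uses the bounded-variance subset principle of robust mean estimation (Diakonikolas et al., 2017; Steinhardt et al., 2018). The closest impossibility result is that of Devroye et al. (2016), who show that one mean estimator cannot be sub-Gaussian at all confidence levels under finite variance alone. Their obstruction disappears when the variance is known, whereas ours persists.

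Two effects determine the answer. Short chains may share a bias that is negligible for each chain but dominates their average. Long chains are few, so they may all fail together, and over an infinite horizon this happens infinitely often. Anytime inference escapes both effects only at length $T/\log\log T$. Fixed-time inference tolerates rare failures but is more sensitive to bias, and it needs length of order $T$.

Our contributions are the following.

1. We give matching upper and lower bounds on the anytime efficiency of a deterministic allocation, in terms of the fraction of records at the critical scale (Theorem 2).
2. We show that $\log\log T$ is the right order for the number of balanced chains, and we quantify the loss on either side (Theorem 3).
3. We determine the set of attainable pairs of fixed-time and anytime efficiencies over all adaptive allocations. It is a triangle (Theorem 4).
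4. We find the rate of normal approximation at which this triangle opens into the square (Theorem 5).

Section 2 describes the models and the estimator. Section 3 states the results, Section 4 gives their consequences for sequential inference, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Methodology

### 2.1 Privacy and Anytime-Valid Inference

A Markov kernel $\mathsf Q$ is an $\varepsilon$-local randomizer if $\mathsf Q(E\mid x)\le e^\varepsilon\mathsf Q(E\mid x')$ for all $x,x',E$. In a sequentially interactive protocol, each record passes through one such randomizer, which may depend on earlier messages. We fix $\varepsilon\in(0,\infty)$ and put $r=\tanh(\varepsilon/2)$.

Following Waudby-Smith et al. (2024), intervals $C_T(m)$ have asymptotic time-uniform coverage $1-\alpha$ if
$$\liminf_{m\to\infty}\mathbb P\{\theta\in C_T(m)\text{ for all }T\ge m\}\ge1-\alpha .$$
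Throughout, $\Phi$ is the standard normal distribution function, and
$$L_T=\log\log(T\vee e^e),\qquad \ell_T=T/L_T .$$

### 2.2 Base Procedures and the Private Quantile Recursion

A *base procedure* is any randomized algorithm that receives i.i.d. records one at a time and outputs an estimate $\widehat\theta_n$ of $\theta\in\mathbb R$ after $n$ of them. A *chain* is a copy of it, run with its own records and its own randomness.

The main example estimates the $\tau$-quantile $\theta$ of a distribution $F$ with density $f$, where $\tau\in(0,1)$. Let $\zeta=(\xi,W,W')$ have independent entries $\xi\sim F$, $W\sim\mathrm{Bernoulli}(r)$ and $W'\sim\mathrm{Bernoulli}(1/2)$. Put
$$G(x,\zeta)=W\mathbf 1\{\xi\le x\}+(1-W)W'-p_\tau,\qquad p_\tau=\tfrac{1-r}2+r\tau .$$
This is centered randomized response, and it is $\varepsilon$-LDP. From a fixed $x_0$, define
$$x_s=x_{s-1}-\eta_sG(x_{s-1}+\beta_s,\zeta_s),\qquad\widehat\theta_n=\frac1n\sum_{s=1}^nx_s. \tag{1}$$
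For $\beta_s\equiv0$ this is the recursion used by Cai et al. (2026), with limiting variance
$$\sigma^2=\frac{p_\tau(1-p_\tau)}{r^2f(\theta)^2}. \tag{2}$$
The unobserved *drift* $\beta_s$ means that the $s$th record of the chain is measured as $\xi-\beta_s$. One may think of a chain as a site with its own calibration error.

### 2.3 Allocations and Efficiency

An *allocation* sends each arriving record to exactly one chain, old or new. It may be deterministic, or it may depend on the past and on a random seed. A *procedure* consists of an allocation and two sequences of estimates, $\widetilde\theta_T$ for monitoring and $\check\theta_T$ for fixed-time reports. The two sequences may coincide, and both may use everything observed up to time $T$. An *instance* specifies the law of a chain, together with its target $\theta$ and limiting standard deviation $\sigma$.

**Definition (Efficiencies).** A procedure has *anytime efficiency* $e_A\ge0$ over a class of instances if, on every instance,
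$$\limsup_{T\to\infty}\sqrt{\frac T{2L_T}}\,|\widetilde\theta_T-\theta|\le\frac\sigma{\sqrt{e_A}}\quad\text{almost surely}.$$
It has *fixed-time efficiency* $e_F\ge0$ if, on every instance and for every $z>0$,
$$\limsup_{T\to\infty}\mathbb P\{\sqrt T\,|\check\theta_T-\theta|>\sigma z\}\le2\Phi(-z\sqrt{e_F}).$$

Efficiency $e$ thus means at least the accuracy of the mean of $eT$ Gaussian observations with variance $\sigma^2$. Efficiency zero imposes no requirement.

The *age* $A_t$ of record $t$ is its position within its chain. For a deterministic allocation, define
$$\phi_T(M)=\frac1T\#\{t\le T:\ \ell_T/M<A_t\le M\ell_T\},$$
$$\underline\phi=\sup_{M\ge2}\liminf_{T\to\infty}\phi_T(M),\qquad\overline\phi=\sup_{M\ge2}\limsup_{T\to\infty}\phi_T(M).$$

A deterministic allocation with $\kappa_T\ge2$ chains is *balanced* if $T/\kappa_T\to\infty$ and, for large $T$, all chains but at most one have length $n_T^*$ or $n_T^*-1$. Here $n_T^*$ is the largest length. It follows that
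$$(\kappa_T-1)(n_T^*-1)\le T\le\kappa_Tn_T^* . \tag{3}$$
The allocation of Cai et al. (2026) is balanced. Their rule of feeding the shortest chain is also balanced for $\kappa_T=1+\lceil L_T\rceil$ and for $\kappa_T=1+\lceil\Lambda L_T/\log(eL_T)\rceil$ with $\Lambda>0$. Indeed, these schedules eventually have unit jumps, and the ratio of consecutive jump times eventually exceeds $\kappa_T$.

### 2.4 The Filtered Chain Average

We update at the checkpoints $t_j=\lceil e^{j/\log j}\rceil$, $j\ge4$. They satisfy $t_{j+1}/t_j\to1$ and $L_{t_j}\sim\log j$. At a checkpoint $T=t_j$, we select $K_j$ chains and read from chain $k$ its output $Y_k$ after $n_k$ records. We use two rules.

- The *window reading* takes every chain longer than $\ell_T/M$. It lets $n_k$ be the smaller of the chain's length and $\lfloor M\ell_T\rfloor$.
- The *balanced reading* takes the $\kappa_T-1$ longest chains, with $n_k=n_T^*-1$.

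For a nonempty set $S$ of selected chains, write
$$N(S)=\sum_{k\in S}n_k,\qquad\overline Y_S=\frac1{N(S)}\sum_{k\in S}n_kY_k,\qquad\mathrm{SS}(S)=\sum_{k\in S}n_k(Y_k-\overline Y_S)^2 .$$
Up to normalization, $\mathrm{SS}$ is the cross-chain statistic of Cai et al. (2026). Here it decides which chains to keep.

**Algorithm 1 (Filtered Chain Average).** At checkpoint $t_j$:

1. Read the values $Y_k$.
2. If $j$ is a power of two, form $\lfloor K_j/2\rfloor$ disjoint pairs $(k,k')$ in index order and set
$$\widehat\sigma=\frac1{\Phi^{-1}(3/4)}\operatorname*{median}_{(k,k')}\frac{|Y_k-Y_{k'}|}{(n_k^{-1}+n_{k'}^{-1})^{1/2}}.$$
Otherwise keep the previous $\widehat\sigma$.
3. Choose a set $S$ of largest cardinality with $\mathrm{SS}(S)\le20\,\widehat\sigma^2(K_j+L_{t_j})$.
4. Report $\widetilde\theta_T=\overline Y_S$ and $\widehat\sigma_T=\widehat\sigma$ for $t_j\le T<t_{j+1}$.

Values that are undefined at early times may be set arbitrarily. In all uses below $K_j=O(L_{t_j})$, so even exhaustive search in Step 3 takes time polylogarithmic in $T$. The algorithm only post-processes the chains and inherits their privacy guarantee.

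## 3 Exact Efficiency Bounds

We use the following assumptions.

**(A1)** For some $\sigma>0$,
$$d_n:=\sup_x\big|\mathbb P\{\sqrt n(\widehat\theta_n-\theta)\le\sigma x\}-\Phi(x)\big|\longrightarrow0 .$$

**(A2)** The density $f$ is bounded and globally Lipschitz, with $f(\theta)>0$. The steps in (1) are $\eta_s=\eta_0s^{-a}$, with $\eta_0>0$ and $a\in(1/2,1)$.

**(A3)** The drift sequences are i.i.d. across chains and independent of the records. They satisfy $|\beta_s|\le\bar\beta_s$ for a deterministic $\bar\beta_s=s^{-1/2+o(1)}$, and $n^{-1/2}\sum_{s\le n}\beta_s\to0$ in probability.

The *general model* consists of all instances satisfying (A1). In it, the analyst observes the outputs of the chains.

The *drift model* consists of the quantile problems satisfying (A2)–(A3), with $\sigma$ given by (2). In it, the analyst is not tied to recursion (1). The analyst may apply any adaptively chosen $\varepsilon$-local randomizer to each measured record $\xi-\beta_s$, and observes all messages.

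**Proposition 1 (Drift Preserves the Limit Law).** Under (A2)–(A3), recursion (1) satisfies (A1) with variance (2). More precisely, there are $c,C>0$ such that, for all $n$ and all $u>0$,
$$d_n\le Cn^{-c}+u/\sigma+\mathbb P\Big\{\Big|n^{-1/2}\sum_{s\le n}\beta_s\Big|>u\Big\}.$$

A procedure for the general model therefore gives one for the drift model. We prove every upper bound in the general model and every lower bound in the drift model, so **each theorem below holds in both models**.

**Theorem 2 (Efficiency of an Allocation).** Fix a deterministic allocation.

(i) If $0<e<\underline\phi$, then Algorithm 1, with the window reading and a suitable $M$, has anytime efficiency $e$. Moreover, $\widehat\sigma_T\to\sigma$ almost surely.

(ii) If $v>\overline\phi$, then for every procedure using this allocation there is an instance on which
$$\limsup_{T\to\infty}\sqrt{\frac T{2L_T}}\,|\widetilde\theta_T-\theta|\ge\frac\sigma{\sqrt v}\quad\text{almost surely}. \tag{4}$$

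In particular, if $\underline\phi=\overline\phi=\phi$, the supremum of the attainable anytime efficiencies is exactly $\phi$.

To see why this window appears, consider a shift of order $\sqrt{L_T/T}$. For a chain much shorter than $\ell_T$, the shift is a vanishing fraction of a standard error, so it can be hidden in a bias that (A1) permits. Chains much longer than $\ell_T$ number only $o(L_T)$. They can all conceal the shift with probability $e^{-o(L_T)}$, which is not summable over geometrically spaced times. Records between these extremes carry their full Gaussian information.

**Theorem 3 (Number of Chains).** Consider a balanced allocation.

(i) If $\kappa_T\asymp L_T$, then Algorithm 1 with the balanced reading has anytime efficiency one, and $\widehat\sigma_T\to\sigma$ almost surely.

(ii) For every positive sequence $\nu_T\to0$ and every procedure, there is an instance on which, almost surely,
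$$|\widetilde\theta_T-\theta|>\nu_T\sqrt{\kappa_T/T}\quad\text{infinitely often}.$$

(iii) If $\kappa_T=o(L_T)$, then for every $\gamma\in(0,1)$ and every procedure, there is an instance on which, almost surely,
$$|\widetilde\theta_T-\theta|>T^{-1/2}\exp\{(\log T)^\gamma\}\quad\text{infinitely often}.$$

Thus no positive anytime efficiency is attainable if $\kappa_T/L_T$ tends to zero or to infinity. The change is abrupt on the lower side. Any positive multiple of $\log\log T$ chains gives the exact Gaussian constant, while a smaller order loses more than every power of $\log T$.

Every schedule allowed by Cai et al. (2026) has $\kappa_T/L_T\to\infty$. This does not contradict their theorems, which concern the recursion without drift. It shows that, on those schedules, no choice of estimator keeps the iterated-logarithm rate under all drifts allowed by (A3), although these leave each chain's limit law unchanged.

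The next theorem allows the allocation to react to the data. For example, an analyst might feed one long chain, watch it with a few short ones, and reallocate when they disagree.

**Theorem 4 (Conservation of Efficiency).** Let $e_F,e_A\ge0$. There is a procedure with fixed-time efficiency $e_F$ and anytime efficiency $e_A$ if and only if
$$e_F+e_A\le1 .$$
Every such pair is attained by a deterministic allocation. Conversely, if an adaptive randomized procedure has fixed-time efficiency $e_F$, then $e_F\le1$, and for each $v>1-e_F$ there is an instance on which (4) holds.

It is therefore optimal to split the participants into two separate studies. If both kinds of interval are to be inflated by the same factor, that factor is at least $\sqrt2$. A procedure that is fully efficient at fixed times has no positive anytime efficiency.

In the general model, the conflict comes entirely from using each record once. If a record could feed two chains, both efficiencies would equal one. Under LDP, that second use requires a second report and further privacy loss.

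Finally, we ask how much must be added to (A1) to remove the conflict. For large $n$, put
$$\rho_n=\sqrt{\frac{\log\log\log n}{\log\log n}} .$$
In the drift model, $d_n$ refers to recursion (1).

**Theorem 5 (Critical Rate of Normal Approximation).**

(i) Over the instances with $d_n=o(\rho_n)$, every pair $(e_F,e_A)\in[0,1)^2$ is attainable.

(ii) Let $\omega_n\to\infty$, however slowly. Over the instances with $d_n=O(\omega_n\rho_n)$, the attainable pairs are exactly those with $e_F+e_A\le1$.

The conservation law thus concerns qualitative limit theorems, which allow arbitrarily slow convergence. A very weak Berry–Esseen bound removes it. The allocation that does so uses a number of chains of order $\log\log T/\log\log\log T$.

## 4 Sequential Applications

### 4.1 Width of Confidence Sequences

**Corollary 6 (Optimal Width).**

(i) In the setting of Theorem 2(i), or of Theorem 3(i) with $e=1$, fix $\gamma>0$. The intervals
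$$\widetilde\theta_T\pm(1+\gamma)\widehat\sigma_T\sqrt{2L_T/(eT)}$$
cover $\theta$ at all $T\ge m$ with probability tending to one as $m\to\infty$.

(ii) Suppose a procedure reports intervals $C_T(m)$ with half-widths $w_T(m)$. Suppose that, for every $m$ and every instance,
$$\limsup_{T\to\infty} w_T(m)\sqrt{T/(2L_T)}\le\sigma/\sqrt e\quad\text{almost surely}.$$
Assume either that the allocation is deterministic with $\overline\phi<e$, or that the procedure has fixed-time efficiency $e_F>1-e$. Then on some instance
$$\mathbb P\{\theta\in C_T(m)\text{ for all }T\ge m\}=0\quad\text{for every }m .$$

Part (i) holds because the intervals almost surely miss $\theta$ only finitely often. Part (ii), proved in Appendix C, shows that neither a later monitoring start nor a lower nominal level permits narrower intervals.

### 4.2 Regression, Best-Arm Identification and A/B Testing

Liu and Hu (2026) prove asymptotic normality of a locally private quantile-regression estimator that uses one report per record. Any contrast with positive limiting variance satisfies (A1), so Corollary 6(i) applies to it.

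With finitely many arms, run Algorithm 1 for each arm on that arm's own clock. With probability tending to one, all arm-wise intervals then cover at all local times $n\ge m$, however the arms are sampled. On this event, the interval-difference test of Cai et al. (2026) makes no false rejection, and their best-arm stopping rule can only return an arm within the prescribed tolerance. Theorem 4 gives the exact cost, within an arm, of also asking for a fixed-time report.

## 5 Concluding Remarks

When each record feeds one chain and only asymptotic normality is known, fixed-time and anytime inference draw on different records. This determines the efficiency of an allocation, singles out $\log\log T$ balanced chains, and yields the conservation law. The results are asymptotic and do not prescribe a number of chains for a given finite horizon.

Two cases remain unresolved. Theorem 5 does not determine the attainable region when $d_n$ is exactly of order $\rho_n$. Theorem 2 leaves a gap for oscillating allocations with $\underline\phi<\overline\phi$.

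## Appendix A. Proofs of the Upper Bounds

Under a deterministic allocation, the values read at one time are independent. Put $X_k=\sqrt{n_k}(Y_k-\theta)/\sigma$, and let $F_{n_k}$ be its distribution function. After enlarging the probability space, we can write
$$X_k=F_{n_k}^{-1}(U_k),\qquad Z_k=\Phi^{-1}(U_k), \tag{5}$$
where the $U_k$ are independent and uniform. No independence between different checkpoints is needed.

Let $N_j$ be the total length read at checkpoint $j$, and let $\bar d_j=\max_kd_{n_k}$.

**Lemma A.1.** Assume (A1). Suppose that $\min_kn_k\to\infty$ and that, for some $D\ge1$ and all large $j$,
$$\sqrt{L_{t_j}}\le K_j\le DL_{t_j},\qquad\max_kn_k\le D\min_kn_k .$$
Then $\widehat\sigma_T\to\sigma$ almost surely. Suppose also that $0<\gamma\le1/(4D)$ and
$$\gamma K_j\log(1/\bar d_j)\ge8L_{t_j}\quad\text{for all large }j. \tag{6}$$
Then, for a constant $C_D$ depending only on $D$,
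$$\limsup_{j\to\infty}\sqrt{\frac{N_j}{2L_{t_j}}}\,|\widetilde\theta_{t_j}-\theta|\le\sigma(1+C_D\sqrt\gamma)\quad\text{almost surely}.$$

*Proof.* Write $K,N,L,\bar d$ for the quantities at checkpoint $j$. By (A1), $\bar d\to0$.

*Scale.* The signed, normalized pair differences in Step 2 are independent. Each is within Kolmogorov distance $2\bar d$ of $N(0,\sigma^2)$. For fixed $u\in(0,1)$ and large $j=2^i$, Hoeffding's inequality gives
$$\mathbb P(|\widehat\sigma/\sigma-1|>u)\le2e^{-c_uK}.$$
Since $K\ge\sqrt L\asymp\sqrt i$, these probabilities are summable in $i$. Hence $\widehat\sigma_T\to\sigma$ almost surely.

*Bad chains.* Call chain $k$ bad if $|X_k-Z_k|>\gamma$. For some $c_\gamma>0$, both $\Phi(z+\gamma)-\Phi(z)$ and $\Phi(z)-\Phi(z-\gamma)$ are at least $c_\gamma e^{-z^2}$. By (5), a bad chain must therefore have $c_\gamma e^{-Z_k^2}\le\bar d$. This has probability at most $2\sqrt{\bar d/c_\gamma}$. For large $j$, a union bound over subsets and (6) give
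$$\mathbb P(\text{more than }\gamma K\text{ bad chains})\le2^K\Big(2\sqrt{\bar d/c_\gamma}\Big)^{\gamma K}\le\bar d^{\,\gamma K/4}\le e^{-2L}.$$
Using $\mathbb Ee^{Z_k^2/4}=\sqrt2$ and the Gaussian tail bound, we also have
$$\mathbb P\Big(\sum_kZ_k^2>2K+8L\Big)\le e^{-2L},\qquad\mathbb P\Big(\Big|\sum_k\sqrt{n_k}Z_k\Big|>\sqrt{2(1+\gamma)NL}\Big)\le2e^{-(1+\gamma)L}.$$
All three bounds are summable because $L\sim\log j$. Almost surely, for large $j$, none of the three events occurs and $16\sigma^2\le20\widehat\sigma^2\le25\sigma^2$. Fix such a $j$.

*The selected set.* Let $\mathcal G$ be the set of chains that are not bad. Then
$$\mathrm{SS}(\mathcal G)\le\sigma^2\sum_{k\in\mathcal G}X_k^2\le\sigma^2\sum_k(2Z_k^2+2\gamma^2)\le16\sigma^2(K+L).$$
So $\mathcal G$ is eligible in Step 3, and $|S|\ge|\mathcal G|$. The set $I=S\cap\mathcal G$ therefore omits at most $2\gamma K$ chains. Each $n_k$ is at most $DN/K$, so
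$$N-N(I)\le2\gamma DN\le N/2 .$$
The weighted residuals about $\overline Y_S$ sum to zero over $S$. Hence, by Cauchy–Schwarz,
$$N(I)\,|\overline Y_S-\overline Y_I|=\Big|\sum_{k\in S\setminus I}n_k(Y_k-\overline Y_S)\Big|\le5\sigma\sqrt{2\gamma DN(K+L)} .$$
Similarly,
$$\frac{N(I)}\sigma|\overline Y_I-\theta|=\Big|\sum_{k\in I}\sqrt{n_k}X_k\Big|\le\sqrt{2(1+\gamma)NL}+\sqrt{2\gamma DN(2K+8L)}+\gamma\sqrt{KN}.$$
Combine these two bounds, use $K\le DL$, and divide by $N(I)\ge(1-2\gamma D)N$. ∎

**Proof of Theorem 2(i).** Choose $M$ with $\liminf_T\phi_T(M)>e$. The window reading includes every record counted by $\phi_{t_j}(M)$. Hence, for large $j$,
$$N_j\ge et_j,\qquad eL_{t_j}/M\le K_j\le ML_{t_j}.$$
Lemma A.1 applies with $D=M^2$. Condition (6) holds for every $\gamma>0$ because $\bar d_j\to0$. Let $\gamma\downarrow0$ along a sequence, and use $t_{j+1}/t_j\to1$ to cover the times between checkpoints. ∎

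**Proof of Theorem 3(i).** The balanced reading has equal lengths and $K_j\asymp L_{t_j}$. By (3), $N_j/t_j\to1$. Apply Lemma A.1 as above. ∎

**Proof of attainability in Theorem 4.** Send $\lfloor e_FT\rfloor$ of the first $T$ records to a single chain, and let $\check\theta_T$ be its output. By (A1), this gives fixed-time efficiency $e_F$. If $e_F<1$, feed the remaining records to the procedure of Theorem 3(i), run on its own clock $T-\lfloor e_FT\rfloor$. This gives anytime efficiency $1-e_F$. ∎

**Proof of Theorem 5(i).** Take a balanced allocation with $\kappa_T\sim\Lambda L_T/\log L_T$, where $\Lambda\ge68$, and use the balanced reading. Its common length $n$ satisfies $L_n\sim L_T$. Therefore $\log(1/d_n)\ge(\frac12-o(1))\log L_T$. Lemma A.1 applies with $D=1$ and $\gamma=17/\Lambda$. The resulting anytime efficiency tends to one as $\Lambda\to\infty$.

For the fixed-time report, take the balanced reading at time $T$, with $K=\kappa_T-1$. Let $\check\theta_T$ be the mean of the $Y_k$ after trimming a fraction $\alpha\in(0,1/2)$ from each end.

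The coupling (5) is monotone. With probability tending to one, the retained order statistics of the $U_k$ lie in $[\alpha/2,1-\alpha/2]$. On this interval $|F_n^{-1}-\Phi^{-1}|\le C_\alpha d_n$ for large $n$. Thus
$$\sqrt{Kn}\,(\check\theta_T-\theta)/\sigma=\sqrt K\,\overline Z_\alpha+O_{\mathbb P}(\sqrt K\,d_n),$$
where $\overline Z_\alpha$ is the trimmed mean of the $Z_k$. The remainder vanishes because $K\sim\Lambda\rho_n^{-2}$ and $d_n=o(\rho_n)$.

By the central limit theorem for trimmed means (Stigler, 1973), $\sqrt K\,\overline Z_\alpha$ converges to a centered normal law with variance
$$\frac{\mathbb E\min\{Z_1^2,\Phi^{-1}(\alpha)^2\}}{(1-2\alpha)^2}\le\frac1{(1-2\alpha)^2}.$$
Since $Kn\sim T$, the procedure has fixed-time efficiency $(1-2\alpha)^2$. Take $\alpha$ small and $\Lambda$ large. ∎

## Appendix B. Proof of Proposition 1

We follow the averaging argument of Polyak and Juditsky (1992) and keep track of the drift. Translate so that $\theta=0$, and condition on the drift. The constants below depend on the drift only through $(\bar\beta_s)$.

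Put $g(x)=\mathbb EG(x,\zeta)=r\{F(x)-\tau\}$, $H=g'(0)$, and $\Psi(x)=\cosh x-1$. The ratio $g(x)\sinh(x)/\Psi(x)$ is positive and continuous for $x\ne0$, with positive limits at $0$ and $\pm\infty$. It is therefore at least some $c_0>0$.

Since $|G|\le1$ and $g$ is Lipschitz, Taylor's formula gives, with $x=x_{s-1}$,
$$\mathbb E\{\Psi(x_s)\mid x_{s-1}\}\le(1-c_0\eta_s)\Psi(x)+C\eta_s\bar\beta_s|\sinh x|+C\eta_s^2\{1+\Psi(x)\}.$$
We have $|\sinh x|\le\Psi(x)+\sqrt{2\Psi(x)}$ and $\bar\beta_s^2=O(\eta_s)$. Young's inequality then gives, for large $s$,
$$\mathbb E\Psi(x_s)\le(1-c_0\eta_s/2)\,\mathbb E\Psi(x_{s-1})+C\eta_s^2 .$$
Because $\eta_{s-1}-\eta_s=o(\eta_s^2)$, induction yields $\mathbb Ex_s^2\le2\mathbb E\Psi(x_s)=O(s^{-a})$.

Write $y_s=x_{s-1}+\beta_s$ and
$$G(y_s,\zeta_s)=G(0,\zeta_s)+Hy_s+u_s+m_s,\qquad u_s=g(y_s)-Hy_s .$$
Here $|u_s|\le Cy_s^2$. The $m_s$ are martingale differences with $\mathbb Em_s^2\le C\,\mathbb E|y_s|=O(s^{-a/2})$.

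Summation by parts shows that $\sum_{s\le n}G(y_s,\zeta_s)=\sum_{s\le n}(x_{s-1}-x_s)/\eta_s$ has $L^1$ norm $O(n^{a/2})$. Consequently,
$$\sqrt n\,\widehat\theta_n=-\frac1{H\sqrt n}\sum_{s\le n}G(0,\zeta_s)-\frac1{\sqrt n}\sum_{s\le n}\beta_s+\mathcal R_n,$$
where, for some $c\in(0,1/2)$,
$$\mathbb E|\mathcal R_n|=O\big(n^{(a-1)/2}+n^{1/2-a}+n^{-a/4}\big)=O(n^{-2c}).$$
The variables $G(0,\zeta_s)/H$ are bounded, centered and i.i.d., with variance (2). Apply the Berry–Esseen theorem to their sum, and Markov's inequality to $\mathcal R_n$ at level $n^{-c}$. Since $\Phi$ is 1-Lipschitz, the stated bound follows. By (A3), it implies $d_n\to0$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Information in One Message

Let $\xi^0$ have the asymmetric Laplace density
$$f_0(x)=\tau(1-\tau)e^{-xS_0(x)},\qquad S_0(x)=\tau-\mathbf 1\{x<0\}.$$
This density satisfies (A2) and has $\tau$-quantile zero. All instances below are translates of it, so they share one known value of $\sigma$. The next lemma expresses the optimality of randomized response for binary inputs; compare Kairouz et al. (2016).

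**Lemma C.1.** Let $P_\mu$ be the law of the output of an $\varepsilon$-local randomizer applied to $\xi^0+\mu$. There are $C,h_0>0$, depending only on $\varepsilon$ and $\tau$, such that for all $\mu$ and all $|h|\le h_0$,
$$\Big|\log\frac{dP_{\mu+h}}{dP_\mu}\Big|\le C|h|,\qquad\mathrm{KL}(P_\mu\,\|\,P_{\mu+h})\le(1+C|h|)\frac{h^2}{2\sigma^2}.$$

*Proof.* A translate of a local randomizer is a local randomizer, so assume $\mu=0$. The derivative $f_0'=-S_0f_0$ has bounded variation. Hence
$$\|f_0(\cdot-h)-(1+hS_0)f_0\|_1\le Ch^2 .$$
Privacy gives $\mathsf Q(E\mid x)\le e^\varepsilon P_0(E)$ for all $x$ and $E$. Therefore, uniformly in the message,
$$\frac{dP_h}{dP_0}=1+h(\tau-U)+O(h^2),\qquad U=\mathbb P(\xi^0<0\mid\text{message}).$$
This proves the first bound.

The posterior odds of $\{\xi^0<0\}$ are within a factor $e^{\pm\varepsilon}$ of the prior odds. Since $e^\varepsilon=(1+r)/(1-r)$, this means
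$$-\frac{r\tau(1-\tau)}{1-p_\tau}\le U-\tau\le\frac{r\tau(1-\tau)}{p_\tau}.$$
A centered variable with values in $[-x,y]$ has variance at most $xy$. As $f_0(0)=\tau(1-\tau)$, we obtain $\mathbb E(U-\tau)^2\le\sigma^{-2}$.

Finally, put $Y=dP_h/dP_0-1$. The divergence equals $\mathbb E\{Y-\log(1+Y)\}=\frac12\mathbb EY^2+O(|h|^3)$, which proves the second bound. ∎

### C.2 A Family of Instances

As in Duchi and Haque (2024), the parameter encodes a sequence of increasingly hard tests. The additional ingredient is a drift that hides each test from records of selected ages.

The index $j$ runs over $j\ge j_0$, with $j_0$ as large as needed. Choose integers $T_j\ge2T_{j-1}$, thresholds $T_{j-1}\le c_j\le b_j\le T_j$, and probabilities $\delta_j\to0$.

For each $j$, choose a finite set of *marks* $(h,w)$ with $T_{j-1}\le w\le b_j$. This set contains $(\pm\Delta_j,c_j)$, where $\Delta_j>0$ is the largest value of $|h|$. Let $\lambda_j$ be the largest value of $|h|\sqrt w$. We require the following.

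- **(H1)** $\lambda_j\to0$ and $\Delta_{j+1}/\Delta_j\to0$.
- **(H2)** Either $\delta_j\equiv0$, or both $T_j^2\le T_{j-1}T_{j+1}$ and $\log T_j\sim\log T_{j-1}$.

A sequence of marks $(h_j,w_j)$ defines an instance. The records are $\xi=\xi^0+\theta$, where $\theta=\sum_jh_j$. Chain $k$ draws independent variables $B_{k,j}\sim\mathrm{Bernoulli}(\delta_j)$ and has drift
$$\beta_{k,s}=\sum_jh_j\big[\mathbf 1\{s\le w_j\}+B_{k,j}\mathbf 1\{b_j<s\le T_j\}\big]. \tag{7}$$
Its $s$th measured record is therefore
$$\xi^0+\sum_jh_jv_{j,k,s},\qquad v_{j,k,s}=\mathbf 1\{s>w_j\}-B_{k,j}\mathbf 1\{b_j<s\le T_j\}\in\{0,1\}. \tag{8}$$

**Lemma C.2.** Every mark sequence gives an instance of the drift model. For $T_{J-1}<n\le T_J$ and large $J$,
$$d_n\le C\Big\{n^{-c}+\delta_{J-1}+\delta_J+\sum_j\lambda_j2^{-|j-J|/2}\Big\}. \tag{9}$$

*Proof.* We first bound a single drift value. Let $T_{J-1}<s\le T_J$. The first part of (7) is at most $\sum_{j:w_j\ge s}\lambda_jw_j^{-1/2}\le Cs^{-1/2}$ in absolute value. The second part vanishes if $\delta_j\equiv0$. Otherwise, by (H2), it is at most $\Delta_J\le\lambda_JT_{J-1}^{-1/2}\le s^{-1/2+o(1)}$.

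Now consider $n^{-1/2}\sum_{s\le n}\beta_{k,s}$. Index $j$ contributes through the first part of (7) at most
$$\frac{|h_j|\min(n,w_j)}{\sqrt n}\le\lambda_j\min\Big(\sqrt{n/w_j},\sqrt{w_j/n}\Big)\le\sqrt2\,\lambda_j2^{-|j-J|/2}.$$
Through the second part, indices $j>J$ contribute nothing. Indices $J-1$ and $J$ contribute nothing except with probability at most $\delta_{J-1}+\delta_J$. By (H2), an index $j\le J-2$ contributes either nothing or at most
$$\frac{\Delta_jT_j}{\sqrt n}\le\frac{\lambda_jT_j}{\sqrt{nT_{j-1}}}\le\lambda_j\sqrt{\frac{T_{j+1}}n}\le2\lambda_j2^{-|j-J|/2}.$$
These bounds prove (A3), and Proposition 1 gives (9). ∎

### C.3 Change of Measure

Fix a procedure, and draw the marks independently at random. Probabilities now include this draw. Let $\mathcal F_j$ be generated by the analyst's seed, the marks and variables $B_{k,i}$ with $i\le j$, and the messages up to time $T_j$.

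By (8), the messages up to time $T_{j-1}$ do not involve indices $i\ge j$, since every age is then at most $T_{j-1}\le w_i$. Hence mark $j$ and $(B_{k,j})_k$ are independent of $\mathcal F_{j-1}$.

Let $\mathbb P_0^j$ be the conditional law, given $\mathcal F_{j-1}$, that the messages up to $T_j$ would have if $h_j=0$. Put $\theta_j=\sum_{i\le j}h_i$. For a suitable constant $C$, define
$$\Gamma(h,V,p)=\frac p2\exp\Big\{-(1+Ch)\frac{h^2V}{2\sigma^2}-Ch\sqrt{V/p}\Big\}.$$

**Lemma C.3.** Suppose the marks $(h,w)$ and $(-h,w)$, with $h>0$, each have probability $\pi$ at index $j$. Condition on $\mathcal F_{j-1}$. Let $\vartheta$ be any estimate made at time $T_j$. Let $E$ be an event determined by the messages up to $T_j$, with $\mathbb P_0^j(E)\ge2p>0$.

(i) If, on $E$, at most $V$ of the first $T_j$ records have age above $w$, then
$$\mathbb P(|\vartheta-\theta_j|\ge h\mid\mathcal F_{j-1})\ge\pi\,\Gamma(h,V,p).$$

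(ii) If, on $E$, at most $V$ of these records have age in $(w,b_j]$ and at most $R$ chains are longer than $b_j$, then
$$\mathbb P(|\vartheta-\theta_j|\ge h\mid\mathcal F_{j-1})\ge\pi\,\delta_j^R\,\Gamma(h,V,p),$$
with the convention $0^0=1$.

*Proof.* One of $E\cap\{\vartheta\le\theta_{j-1}\}$ and $E\cap\{\vartheta\ge\theta_{j-1}\}$ has $\mathbb P_0^j$-probability at least $p$. Call it $E'$. Consider the mark $(h,w)$ in the first case and $(-h,w)$ in the second. Under that mark, $E'$ implies $|\vartheta-\theta_j|\ge h$. It remains to bound the probability of $E'$ under that mark.

Fix $B=(B_{k,j})_k$, and call a record *exposed* if $v_{j,k,s}=1$. The chain, randomizer and exposure of each record are determined by earlier messages. Only exposed records contribute to the likelihood ratio $\mathcal L_B$ with respect to $\mathbb P_0^j$.

Sum the log-likelihood increments over the exposed records up to time $T_j$, stopping after $\lfloor V\rfloor$ of them. By Lemma C.1, under $\mathbb P_0^j$ this sum is a centered martingale of variance $O(h^2V)$, minus a sum of divergences that is at most $(1+Ch)h^2V/(2\sigma^2)$. By Chebyshev's inequality, it is at least the exponent in $\Gamma$, except with probability $p/2$.

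If at most $V$ records are exposed on $E'$, then the stopped sum equals $\log\mathcal L_B$ on $E'$, and so
$$\mathbb E_0^j(\mathcal L_B\mathbf 1_{E'})\ge\Gamma(h,V,p). \tag{10}$$

In case (i), inequality (10) holds for every $B$, and we average over $B$.

In case (ii), it holds for $B\equiv1$. For a given message sequence in $E'$, the ratio $\mathcal L_B$ depends on $B$ only through the at most $R$ chains longer than $b_j$. Its average over $B$ is therefore at least $\delta_j^R\mathcal L_{B\equiv1}$. Integrating over $E'$ completes the proof. ∎

**Lemma C.4.** Suppose the marks $(\pm\Delta_j,c_j)$ each have probability at least $1/4$. Let $E_j$ be the event that, at time $T_j$, at most $V_j$ records have age in $(c_j,b_j]$ and at most $R_j$ chains are longer than $b_j$. Assume that $\mathbb P_0^j(E_j)\to1$ in probability and that
$$\limsup_{j\to\infty}\frac{R_j\log(1/\delta_j)+\Delta_j^2V_j/(2\sigma^2)}{\log j}<1, \tag{11}$$
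where $0\cdot\infty=0$. Then, for almost every mark sequence,
$$\limsup_{j\to\infty}|\widetilde\theta_{T_j}-\theta|/\Delta_j\ge1\quad\text{almost surely}.$$

*Proof.* By (11), $\Delta_j\sqrt{V_j}=O(\sqrt{\log j})$. Lemma C.3(ii) with $p=1/4$ then gives, for all large $j$,
$$\mathbb P(|\widetilde\theta_{T_j}-\theta_j|\ge\Delta_j\mid\mathcal F_{j-1})\ge j^{-1}\mathbf 1\{\mathbb P_0^j(E_j)\ge1/2\}.$$
The sum of the right side over $J<j\le2J$ converges in probability to $\log2$. The full series therefore diverges almost surely.

Lévy's extension of the Borel–Cantelli lemma states that adapted events occur infinitely often wherever their conditional probabilities have a divergent sum. Thus $|\widetilde\theta_{T_j}-\theta_j|\ge\Delta_j$ infinitely often, almost surely. By (H1), $|\theta-\theta_j|=o(\Delta_j)$. Fubini's theorem gives the claim. ∎

### C.4 Deterministic Allocations

In the next three proofs, the only marks are $(\pm\Delta_j,c_j)$, each with probability $1/2$. The events $E_j$ hold surely.

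**Proof of Theorem 2(ii).** Take $T_j=j!$. Then (H2) holds and $L_{T_j}\sim\log j$. Fix $v'\in(\overline\phi,v)$. Choose $M_j\to\infty$ so slowly that $M_j\le L_{T_j}$ and $\phi_{T_j}(M_j)\le v'$. Set
$$c_j=\frac{\ell_{T_j}}{M_j},\qquad b_j=M_j\ell_{T_j},\qquad\delta_j=\frac1{M_j},\qquad\Delta_j=\sigma\sqrt{\frac{2L_{T_j}}{vT_j}} .$$
For large $j$ we have $T_{j-1}\le c_j\le b_j\le T_j$. Also $\lambda_j^2=2\sigma^2/(vM_j)\to0$, and (H1) holds.

We may take $V_j=v'T_j$ and $R_j=T_j/b_j=L_{T_j}/M_j$. The left side of (11) is then $v'/v<1$, and Lemma C.4 gives (4). ∎

**Proof of Theorem 3(ii).** Set
$$\delta_j=0,\qquad c_j=b_j=n_{T_j}^*,\qquad\Delta_j=2\nu_{T_j}\sqrt{\kappa_{T_j}/T_j}.$$
Choose $T_j$ growing so fast that $T_j\ge2T_{j-1}$, $n_{T_j}^*\ge T_{j-1}$ and $\Delta_{j+1}/\Delta_j\to0$. By (3), $\lambda_j=O(\nu_{T_j})\to0$. Apply Lemma C.4 with $V_j=R_j=0$. ∎

**Proof of Theorem 3(iii).** Choose an integer $q$ with $1-1/q>\gamma$, and set $T_j=2^{j^q}$. Then (H2) holds and $L_{T_j}\sim q\log j$. Put
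$$c_j=b_j=T_{j-1},\qquad\Delta_j=(jT_{j-1})^{-1/2},\qquad V_j=0,\qquad R_j=\kappa_{T_j},\qquad\delta_j=j^{-1/(2R_j)} .$$
Since $R_j=o(\log j)$, we have $\delta_j\to0$. Condition (H1) holds with $\lambda_j=j^{-1/2}$, and the left side of (11) is $1/2$.

Finally, $\log(\Delta_j\sqrt{T_j})\asymp j^{q-1}$, which is of larger order than $(\log T_j)^\gamma$. Lemma C.4 completes the proof. ∎

### C.5 Adaptive Allocations

**Proof of the converses in Theorems 4 and 5(ii).** Fix $\omega_n\to\infty$. Consider a procedure with fixed-time efficiency $e_F$ over the instances with $d_n=O(\omega_n\rho_n)$. Fix a positive $v>1-e_F$. We show that $e_F\le1$ and that (4) holds on one of these instances. This proves both converses.

*Step 1: the family.* Take $T_j=j!$. Choose positive integers $z_j\to\infty$ with
$$z_{j+1}-z_j\in\{0,1\},\qquad z_j\le\log L_{T_j},\qquad z_j^2\le\inf_{n>T_{j-1}}\omega_n .$$
Set
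$$c_j=T_{j-1},\qquad b_j=z_j^2\rho_{T_j}^2T_j,\qquad\delta_j=\frac1{L_{T_j}},\qquad\Delta_j=\sigma\sqrt{\frac{2L_{T_j}}{vT_j}} .$$
The marks have the following probabilities.

- Each of the large marks $(\pm\Delta_j,c_j)$ has probability $1/4$.
- For $z=1,\dots,z_j$, each of the small marks $(\pm\sigma z/\sqrt{T_j},\,b_j)$ has probability $2^{-z-2}$.
- The mark $(0,b_j)$ has the remaining probability.

For large $j$, we have $c_j\le b_j\le T_j$, the largest value of $|h|$ is $\Delta_j$, and
$$\lambda_j=\sigma\max\Big\{z_j^2\rho_{T_j},\ \sqrt{2L_{T_j}/(vj)}\Big\}=\sigma z_j^2\rho_{T_j}\longrightarrow0 .$$
Thus (H1) and (H2) hold. Since $\lambda_{j+1}/\lambda_j\to1$, the sum in (9) is $O(\lambda_J)$. Every instance in the family therefore has $d_n=O(z_J^2\rho_{T_J})=O(\omega_n\rho_n)$.

Also, uniformly over mark sequences,
$$\sqrt{T_j}\,|\theta-\theta_j|=O\big(\sqrt{T_j}\,\Delta_{j+1}\big)\longrightarrow0 . \tag{12}$$

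*Step 2: fixed-time efficiency requires old records.* Let $O_j$ be the number of the first $T_j$ records whose age exceeds $b_j$. We claim that, for $0<u<e_F$,
$$\mathbb P_0^j(O_j\le uT_j)\longrightarrow0\quad\text{in probability}. \tag{13}$$

Suppose not. Then there is $p>0$ such that, for infinitely many $j$, the event $\{\mathbb P_0^j(O_j\le uT_j)\ge2p\}$ has probability at least $p$. Fix an integer $z\ge2$. On that event, apply Lemma C.3(i) to the small marks of size $z$, with $V=uT_j$ and $\vartheta=\check\theta_{T_j}$. Together with (12), this gives
$$\limsup_{j\to\infty}\mathbb P\big\{\sqrt{T_j}\,|\check\theta_{T_j}-\theta|>\sigma(z-1)\big\}\ge p^2\,2^{-z-3}\exp\Big\{-\frac{uz^2}2-C\sigma z\sqrt{u/p}\Big\}.$$

On the other hand, fixed-time efficiency holds for each mark sequence. By the reverse Fatou lemma, the left side is at most
$$2\Phi\big(-(z-1)\sqrt{e_F}\big)\le2e^{-e_F(z-1)^2/2}.$$
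Since $u<e_F$, the two bounds are incompatible for large $z$. This proves (13). As $O_j\le T_j$, statement (13) fails at $u=1$, so $e_F\le1$.

*Step 3: the remaining records limit anytime efficiency.* If $v>1$, put $u=0$. Otherwise choose $u\in(1-v,e_F)$. Set $V_j=(1-u)T_j$ and $R_j=T_j/b_j$.

At most $R_j$ chains can be longer than $b_j$, and at most $T_j-O_j$ records have age in $(c_j,b_j]$. Hence $E_j$ contains $\{O_j\ge uT_j\}$. It follows that $\mathbb P_0^j(E_j)\to1$ in probability, by (13) when $u>0$ and trivially when $u=0$. Moreover,
$$R_j\log(1/\delta_j)=\frac{L_{T_j}}{z_j^2}=o(\log j),\qquad\frac{\Delta_j^2V_j}{2\sigma^2}=\frac{1-u}v\,L_{T_j}.$$
Since $1-u<v$, condition (11) holds. Lemma C.4 gives (4), so any anytime efficiency of the procedure satisfies $e_A\le v$. Letting $v\downarrow1-e_F$ yields $e_F+e_A\le1$. ∎

**Proof of Corollary 6(ii).** Choose $v<e$ with $v>\overline\phi$ in the first case and $v>1-e_F$ in the second. In the corresponding proof above, the distribution of the marks does not depend on the monitoring estimate, and (4) holds for almost every mark sequence. One instance therefore satisfies (4) for the midpoints of $C_T(m)$, simultaneously for all $m$. Since $\sigma/\sqrt v>\sigma/\sqrt e$, each interval sequence almost surely misses $\theta$ infinitely often. ∎
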